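# The Price of Explicit State Variables: Tight Penalty Thresholds for Training Contractive Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed Point Propagation (FPP) trains a recurrent network by treating its hidden states as free variables, tied to a $T$-step recurrence by a quadratic penalty of weight $\lambda$. It recovers ordinary training as $\lambda\to\infty$, but it is run with $\lambda=1$. We determine, up to absolute constants, the worst-case excess risk of its minimizers on long buffers, for every $\lambda\ge1$, every $T$ and every width $k$. The setting is squared loss, $\rho$-contractive recurrences, 1-Lipschitz readouts, and scalar targets produced by a network in the class plus Gaussian noise. Let $H=\rho^T/(1-\rho^T)$. For $H\ge1$, the penalty needed to keep the excess risk at the noise level has order $\min\{H^{3/2},H^{4/3}k^{1/3}\}$ for linear readouts and $\min\{H^2,H^{4/3}k^{2/3}\}$ for general readouts. At $\lambda=1$, the worst case has order $H^2$ times the noise variance. For linear readouts, the lower bound holds with one trained weight, at the only stationary point of the objective.

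## 1 Introduction

Training a recurrent neural network (RNN) on a long stream is expensive, because each prediction depends on all earlier state updates. One way to cut this dependence is to store the hidden states and optimize them along with the weights. Fixed Point Propagation (Nath et al., 2020) does so with a quadratic penalty, following the method of auxiliary coordinates (Carreira-Perpiñán and Wang, 2014). Nath et al. prove that, on a fixed buffer, limits of its stationary points as $\lambda\to\infty$ are stationary for the usual RNN objective. They use $\lambda=1$ in practice, and argue that the unrolling length $T$ matters only for speed.

This leaves open how good the learned network is at a finite penalty. Each new target brings a new state variable, and incidental parameters of this kind are a classical cause of inconsistency (Neyman and Scott, 1948). Wiseman et al. (2017) observed that a closely related method loses ground to backpropagation through time (BPTT) as the width grows. They suggested that free states lower the training loss without improving the weights.

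The available theory does not locate the penalty at which this problem disappears. Qi and Zhao (2010) prove consistency for penalized fitting of differential equations on a fixed interval, with a diverging penalty. McGoff and Nobel (2020) study when exact orbits of a dynamical model can track noise. Miller and Hardt (2019) and Schiller et al. (2026) bound the effect of truncation on stable RNNs. The closest quantitative result we know is due to Liu et al. (2025), who bound the loss of a feedforward network by a multiple of a weighted penalized loss. In our setting, their triangle-inequality argument shows that $\lambda\gg H^2$ suffices, where $H$ is the memory of the network measured in units of $T$ steps.

In this paper we prove matching upper and lower bounds for contractive networks with 1-Lipschitz readouts, in well-specified regression with Gaussian noise. With a linear readout, $\lambda\gg H^{3/2}$ suffices for every nonlinear recurrence and every width, and this exponent cannot be lowered. With a nonlinear readout, wide networks can need order $H^2$. At bounded width, both thresholds fall to $H^{4/3}$. The lower bounds are properties of the objective, so a better optimizer does not remove them.

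## 2 Problem Setting and Background

A *problem* of width $k$ consists of a deterministic input sequence $(o_t)$, scalar targets $(y_t)$, and a family of networks indexed by a compact set $\Theta$ in a Euclidean space. Network $\theta$ has a cell $f_\theta(\cdot,o):\mathbb R^k\to\mathbb R^k$ and a readout $g_\theta:\mathbb R^k\to\mathbb R$. Its *free-running* states are
$$\bar s_{1-T}=0,\qquad \bar s_t=f_\theta(\bar s_{t-1},o_t).$$
All norms are Euclidean. We make three assumptions.

1. **Contraction.** Each $f_\theta(\cdot,o)$ is $\rho$-Lipschitz, with $0<\rho<1$. Each $g_\theta$ is 1-Lipschitz.
2. **Regularity.** For some $C_0$ and all arguments, $\|f_\theta(0,o)\|\le C_0$ and
$$\|f_\theta(s,o)-f_{\theta'}(s,o)\|+|g_\theta(s)-g_{\theta'}(s)|\le C_0(1+\|s\|)\|\theta-\theta'\|.$$
3. **Targets.** $y_t=m_t+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and $m_t$ is the free-running output of some $\theta^*\in\Theta$.

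The readout is *linear* if $g_\theta(s)=\beta_\theta^\top s$. Examples include tanh and ReLU networks with bounded inputs, recurrent spectral norm at most $\rho$, and $\|\beta_\theta\|\le1$. Allowing $G$-Lipschitz readouts amounts to replacing $\lambda$ by $\lambda/G^2$, by rescaling the states.

Let $F_t$ be the composition of the $T$ cells with inputs $o_{t-T+1},\dots,o_t$. For state variables $S=(s_1,\dots,s_n)$, define predicted states and residuals by
$$x_t=F_t(s_{t-T}),\qquad r_t=s_t-x_t.$$
With $\mu=\lambda/2$, the FPP objective is
$$L_n(\theta,S)=\frac1n\sum_{t=1}^n\Big[(g_\theta(x_t)-y_t)^2+\mu\|r_t\|^2\Big].\tag{1}$$
We set $s_t=x_t=\bar s_t$ for $t\le0$. Nath et al. also learn these initial states. Moving them within a fixed bounded set changes $\sqrt{L_n}$ by only $O(n^{-1/2})$.

The excess risk of the free-running network, on fresh targets for the same inputs, is
$$\mathcal E_n(\theta)=\frac1n\sum_{t=1}^n(g_\theta(\bar s_t)-m_t)^2.$$
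Fix $\lambda,\rho,T$. Let $\mathcal R^{\rm Lip}_k$ be the least $R$ such that, in every problem of width $k$, almost surely every sequence of minimizers of (1) has $\limsup_n\mathcal E_n\le R\sigma^2$. Define $\mathcal R^{\rm lin}_k$ in the same way over problems with linear readouts.

The results are expressed through
$$q=\rho^T,\qquad H=\sum_{j\ge1}q^j=\frac q{1-q},\qquad K=\sum_{j\ge1}q^{2j}=\frac{H^2}{1+2H}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 3 How Explicit States Absorb Noise

We start with an idealized example. Let the targets be pure noise, and let the network be a delay line on coordinates $0,\dots,JT$. The cell moves each coordinate one place toward $0$ and multiplies it by $\rho$. The readout is coordinate $0$. When run freely, this network outputs zero.

The state variables, however, can depend on future targets. Put $K_J=\sum_{j=1}^Jq^{2j}$ and choose
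$$r_t=\frac1{K_J+\mu}\sum_{j=1}^Jq^j\xi_{t+jT}\,e_{jT},$$
where $e_i$ is the $i$th coordinate vector. Each target is written into the line in $J$ small installments. After a transient, the output at time $t$ is $K_J\xi_t/(K_J+\mu)$, and the expected cost per step is
$$\sigma^2\Big(1-\frac{K_J}{K_J+\mu}\Big).\tag{2}$$
So the objective rewards this network although it predicts nothing. Our first theorem shows that, with a linear readout, no nonlinear cell earns a larger reward than a long delay line.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $y_t=m_t+\xi_t$, where $(m_t)$ is any deterministic sequence and the noise is as in Assumption 3. For every $\lambda>0$, almost surely,*
$$\liminf_n\ \inf_{\theta,S}L_n(\theta,S)\ge(1-\kappa)\sigma^2,$$
*where, for an absolute constant $C$,*
$$\kappa=\begin{cases}\min\Big\{\dfrac K{K+\mu},\ 2\sqrt{k/\mu}\Big\}&\text{for linear readouts},\\[3mm] \min\Big\{\dfrac{H^2}{H^2+\mu},\ \dfrac{Ck\min\{H,\sqrt\mu\}}{\mu}\Big\}&\text{for general readouts}.\end{cases}$$

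By (2), the width-free bound $K/(K+\mu)$ is exact.

For linear readouts, the proof compares the state variables with a predictor that sees only past targets. That predictor is the dynamic mirror descent of Hall and Willett (2013), analyzed in the style of Cesa-Bianchi et al. (1996). Deriving probabilistic bounds from regret bounds follows Rakhlin and Sridharan (2017). The dependence on width uses a Gaussian change of measure as in Kakade and Ng (2004); see Moroshko et al. (2015) for related bounds in linear regression with drift. For general readouts, we extend the classical entropy bound for functions of bounded variation to approximate orbits.

## 4 Excess Risk Results

The worst-case excess risk turns out to be a product of two factors. One is the reward for absorbing noise. The other is $1+H^2/\mu$, the factor by which state variables can shrink the cost of a persistent prediction error. We first give the guarantee and then the examples that match it. All proofs are in Appendix A.

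### 4.1 A Guarantee at Finite Penalty

**Theorem 2.** *In every problem and for every $\lambda>0$, almost surely and uniformly over $(\theta,S)$,*
$$\mathcal E_n(\theta)\le\Big(1+\frac{H^2}\mu\Big)\Big(4\kappa\sigma^2+2\big(L_n(\theta,S)-\sigma^2\big)\Big)+o(1),$$
*with $\kappa$ as in Theorem 1. In particular, minimizers satisfy $\limsup_n\mathcal E_n\le4(1+H^2/\mu)\kappa\sigma^2$.*

### 4.2 Matching Lower Bounds

Define
$$\kappa_{\rm lin}=\min\Big\{1,\frac K\lambda,\sqrt{\frac k\lambda}\Big\},\qquad \kappa_{\rm Lip}=\min\Big\{1,\frac{H^2}\lambda,\frac{kH}\lambda,\frac k{\sqrt\lambda}\Big\}.$$
The first example asks only for the mean of the targets. The recurrence is fixed and one output gain is trained, so ordinary RNN training is one-dimensional least squares.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge1$, let $k,\rho,T$ be arbitrary, and let*
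$$0<m^2\le c\,\sigma^2(1+H^2/\lambda)\,\kappa_{\rm lin}.$$
*There is a problem of width $k$ with a fixed affine cell, readout $g_\theta(s)=\theta\beta^\top s$, $\Theta=[0,1]$, $\theta^*=1/2$ and $m_t\to m$, for which the following holds almost surely. For all large $n$, the objective (1) has exactly one stationary (KKT) point, and that point has $\theta=1$. Its prediction tends to $2m$, and its excess risk tends to $m^2$.*

The network selected by FPP is thus no better than always predicting zero. Two further constructions complete the characterization.

**Theorem 4.** *For all $\lambda\ge1$ and all $k,\rho,T$,*
$$\mathcal R_k^{\rm lin}\asymp\Big(1+\frac{H^2}\lambda\Big)\kappa_{\rm lin},\qquad \mathcal R_k^{\rm Lip}\asymp\Big(1+\frac{H^2}\lambda\Big)\kappa_{\rm Lip}.$$
*Moreover, for all $\lambda>0$,*
$$\Phi\le\sup_k\mathcal R_k^{\rm lin}\le4\Phi,\qquad\text{where}\quad\Phi=\Big(1+\frac{H^2}\mu\Big)\frac K{K+\mu}.$$

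## 5 Choosing the Penalty and the Unrolling Length

**The penalty.** Theorem 4 identifies the value of $\lambda$ at which the excess risk crosses the noise level.

**Corollary 1.** *Let $H\ge1$. Let $\mathcal R$ be $\mathcal R_k^{\rm lin}$ or $\mathcal R_k^{\rm Lip}$, and let $\lambda_0$ be, respectively,*
$$\min\{H^{3/2},H^{4/3}k^{1/3}\}\qquad\text{or}\qquad\min\{H^2,H^{4/3}k^{2/3}\}.$$
*Then $\mathcal R\gtrsim\lambda_0/\lambda$ for $1\le\lambda\le\lambda_0$, and $\mathcal R\lesssim\sqrt{\lambda_0/\lambda}$ for $\lambda\ge\lambda_0$.*

Extra width raises the threshold until $k\approx\sqrt H$ for linear readouts, and until $k\approx H$ for general readouts. Both lower bounds use cells that are affine in the state. Nonlinearity in the recurrence therefore leaves the exponents unchanged, while nonlinearity in the readout raises them.

**The unrolling length.** At $\lambda=1$, Theorem 4 reduces to
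$$\mathcal R_k^{\rm lin}\asymp\mathcal R_k^{\rm Lip}\asymp\Big(\frac{\rho^T}{1-\rho^T}\Big)^2\qquad\text{for every }k.$$
Guaranteeing excess risk $\varepsilon\sigma^2$ then requires $\rho^T\lesssim\sqrt\varepsilon$. The unrolling must outlast the memory of the network, which is the same kind of condition that justifies truncated BPTT (Miller and Hardt, 2019). For a sense of scale, take $\rho=0.9$ and $\lambda=1$. The lower bound $\Phi$ is about $146$, $2.7$, $0.34$ and $0.03$ at $T=1,5,10,20$.

## 6 Conclusion

For well-specified regression with contractive networks and Gaussian noise, we have determined how far the large-penalty guarantee for FPP can be made quantitative. At a fixed penalty, $T$ affects which network is learned as well as the speed of training. A larger penalty can compensate for a short unrolling, at the rate in Corollary 1.

These are worst-case statements about the objective on a long fixed buffer. They do not describe the sliding-window iterates with few updates per step, and they do not cover cross-entropy loss. Both would be natural next steps.

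## A Full Proofs

### A.1 Preliminaries

Rescaling states and targets lets us take $\sigma=1$. Write $\langle a,b\rangle_n=\frac1n\sum_{t=1}^na_t^\top b_t$, with norm $\|\cdot\|_n$. A *chain* is a residue class of times modulo $T$. We drop $\theta$ when it is fixed. Put
$$d_t=g(x_t)-m_t,\qquad V=\|d\|_n^2+\mu\|r\|_n^2,$$
so that
$$L_n=\|\xi\|_n^2+V-2\langle\xi,d\rangle_n.\tag{3}$$

We use four standard results.

- **Dudley's bound** (Boucheron et al., 2013). If $\mathcal D\subset\mathbb R^n$ has diameter $D$ and covering numbers $\mathcal N(\epsilon)$ in $\|\cdot\|_n$, then $\mathbb E\sup_{d\in\mathcal D}\langle\xi,d\rangle_n\lesssim n^{-1/2}\int_0^D\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.
- **Gaussian concentration** (ibid.). A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$.
- **Szegő's theorem** (Gray, 2006). If $A_n$ are Hermitian Toeplitz matrices with absolutely summable coefficients and symbol $u$, then $\frac1n\operatorname{tr}\varphi(A_n)\to\frac1{2\pi}\int_0^{2\pi}\varphi(u)$ for continuous $\varphi$.
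- **McShane's theorem** (1934). A real 1-Lipschitz function on a subset of $\mathbb R^k$ has a 1-Lipschitz extension to $\mathbb R^k$.

**Lemma 1.** *We have $\|x-\bar s\|_n\le H\|r\|_n$. Consequently,*
$$\mathcal E_n\le(1+H^2/\mu)V,\qquad\|g(\bar s)-y\|_n^2\le(1+H^2/\mu)L_n.$$

*Proof.* Each $F_t$ is $q$-Lipschitz and $\bar s_t=F_t(\bar s_{t-T})$. Induction gives $\|x_t-\bar s_t\|\le\sum_{j\ge1}q^j\|r_{t-jT}\|$, with $r_t=0$ for $t\le0$. Minkowski's inequality gives the first claim. Hence $\sqrt{\mathcal E_n}\le\|d\|_n+H\|r\|_n$, and Cauchy–Schwarz gives the second. For the third, replace $m$ by $y$. ∎

**Lemma 2.** *Suppose $\nu_t-\xi_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Then*
$$M_n=\exp\Big(\tfrac12\sum_{t\le n}(\xi_t^2-\nu_t^2)\Big)$$
*is almost surely bounded in $n$, as is any fixed probability mixture of such processes. In particular, $\liminf_n\|\nu\|_n^2\ge1$ almost surely.*

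*Proof.* With $a=\nu_t-\xi_t$, the $t$th factor is $e^{-a\xi_t-a^2/2}$, which has conditional mean one. So $M_n$ and its mixtures are nonnegative martingales, and they converge almost surely. Finally, $\|\nu\|_n^2=\|\xi\|_n^2-\frac2n\log M_n$. ∎

### A.2 Absorption of Noise

**Lemma 3.** *Theorem 1 holds for a single network with a linear readout.*

*Proof.* Fix $b>0$, and put $\eta=b/(1+b)$ and $p=b\mu/(1+b\mu)$. For a sequence $w_t\in\mathbb R^k$, define a predictor by $z_t=\bar s_t$ for $t\le T$ and, for $t\ge1$,
$$\nu_t=y_t-\beta^\top z_t,\qquad z_{t+T}=F_{t+T}(z_t+\eta\nu_t\beta+w_t).$$
For each fixed $w$, Lemma 2 applies to $\nu$. Call the resulting process $M_n(w)$.

Given any $S$, let
$$\Delta_t=x_t-z_t,\qquad\varepsilon_t=y_t-\beta^\top x_t,\qquad a_t=\Delta_t-\eta\nu_t\beta+r_t.$$
Then $\Delta_t=0$ for $t\le T$, and
$$\|\Delta_{t+T}\|\le q\|a_t-w_t\|.\tag{4}$$
We have $\beta^\top\Delta_t=\nu_t-\varepsilon_t$, $\|\beta\|\le1$ and $2\eta\nu_t\varepsilon_t\le b\varepsilon_t^2+\eta^2\nu_t^2/b$. Since $\eta^2(1+1/b)=\eta$, these give
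$$\|\Delta_t-\eta\nu_t\beta\|^2\le\|\Delta_t\|^2+b\varepsilon_t^2-\eta\nu_t^2.$$
Also $p\|u+r\|^2\le\|u\|^2+b\mu\|r\|^2$ for all vectors $u,r$. Combining the two inequalities and summing,
$$p\sum_{t\le n}\|a_t\|^2\le\sum_{t\le n}\|\Delta_t\|^2+bnL_n-\eta\sum_{t\le n}\nu_t^2.\tag{5}$$

*The width-free bound.* Take $w=0$ and $b=K/\mu$, so that $p=q^2$. By (4), $\sum\|\Delta_t\|^2\le p\sum\|a_t\|^2$. Thus (5) gives $L_n\ge\|\nu\|_n^2/(1+b)$ for every $S$. The sequence $\nu$ does not depend on $S$, so Lemma 2 proves the bound with $\kappa=K/(K+\mu)$.

*The width-dependent bound.* Put $v=\eta/(b\mu)$. Let $P$ be the law under which the $w_t$ are independent $N(0,vI_k)$, and let $\bar M_n=\mathbb E_PM_n(w)$.

Now fix the targets, $n$ and $S$. Since $a_t$ depends on $w$ only through $w_1,\dots,w_{t-1}$, we can define a law $Q$ by drawing $w_t\sim N((1-p)a_t,vI_k)$ successively for $t\le n$. Put $A=\sum_{t\le n}\mathbb E_Q\|a_t\|^2$, which is finite because all maps involved are Lipschitz. The chain rule for relative entropy and (4) give
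$$\mathrm{KL}(Q\|P)=\frac{(1-p)^2}{2v}A,\qquad\mathbb E_Q\sum_{t\le n}\|\Delta_t\|^2\le p^2A+nkv.$$
By Jensen's inequality, $\mathbb E_Q\log M_n(w)\le\mathrm{KL}(Q\|P)+\log\bar M_n$. That is,
$$\mathbb E_Q\sum_{t\le n}\nu_t^2\ge\sum_{t\le n}\xi_t^2-\frac{(1-p)^2}vA-2\log\bar M_n.$$
Substitute these bounds into the $Q$-expectation of (5). The terms containing $A$ cancel, because $\eta(1-p)^2/v=p(1-p)$. What remains is
$$L_n\ge\frac1{1+b}\Big(\|\xi\|_n^2-\frac k{b\mu}-\frac2n\log\bar M_n\Big).$$
The right side does not depend on $S$. Take $b=\sqrt{k/\mu}$. By Lemma 2, its lower limit is at least $(1-b)/(1+b)\ge1-2b$. ∎

**Lemma 4.** *For a single network and any $R,u>0$, the set $\{x:\|r\|_n\le R\}$ is covered by at most $\exp(9knR/u)$ balls of radius $2u$ in $\|\cdot\|_n$.*

*Proof.* Fix a $\frac12$-net of the unit sphere with at most $5^k$ points. Let $\tau=\lceil u/R\rceil$, and call every $\tau$th time of each chain a checkpoint. There are at most $nR/u$ checkpoints.

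Given $x$, set $z_t=\bar s_t$ for $t\le T$ and $z_t=F_t(z_{t-T})$ afterwards, with the following corrections. At a checkpoint, while $\|x_t-z_t\|>u$, add to $z_t$ the vector $(u/2)e$, where $e$ is a net point nearest to the direction of $x_t-z_t$.

Each correction reduces the distance by at least $u/4$, by the triangle inequality. Passing from $t$ to $t+T$ increases it by at most $\|r_t\|$. Hence there are at most $4\sum_t\|r_t\|/u\le4nR/u$ corrections. Moreover,
$$\|x_t-z_t\|\le u+\sum_{j=1}^{\tau-1}\|r_{t-jT}\|,$$
so $\|x-z\|_n\le u+(\tau-1)R\le2u$.

The sequence $z$ is determined by a word whose letters are net points or "next checkpoint". We may pad this word to length $\lfloor5nR/u\rfloor$. There are at most $(5^k+1)^{5nR/u}\le e^{9knR/u}$ such words. ∎

**Lemma 5.** *Theorem 1 holds for a single network with a general readout.*

*Proof.* The bound $H^2/(H^2+\mu)$ follows from the last inequality of Lemma 1 and from Lemma 2 with $\nu=y-g(\bar s)$.

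For the other bound, put $h=\min\{H,\sqrt\mu\}$, and let $\mathcal D_R$ be the set of sequences $d$ arising from some $S$ with $V\le\mu R^2$. This set is deterministic. Such $S$ satisfy $\|r\|_n\le R$ and $\|d\|_n\le\sqrt\mu R$, so by Lemma 1 the diameter of $\mathcal D_R$ is at most $2hR$. If the set is nonempty, Lemma 4 and Dudley's bound give
$$\mathbb E\sup_{d\in\mathcal D_R}\langle\xi,d\rangle_n\le C_1R\sqrt{kh}$$
for an absolute constant $C_1$.

The supremum is $R\sqrt{\mu/n}$-Lipschitz in $\xi$. By concentration and Borel–Cantelli, almost surely its upper limit obeys the same bound for every rational $R$. Using finer and finer finite grids of $R$, we obtain
$$\langle\xi,d\rangle_n\le C_1\sqrt{khV/\mu}+o(1)\quad\text{uniformly over }V\le9.$$
On this range, (3) gives $L_n\ge1-C_1^2kh/\mu-o(1)$. If $V>9$ and $\|\xi\|_n\le3/2$, then (3) and Cauchy–Schwarz give $L_n\ge\|\xi\|_n^2$. ∎

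*Proof of Theorem 1.* It remains to make Lemmas 3 and 5 uniform in $\theta$. We need only consider pairs with $L_n(\theta,S)\le1$. Free-running states have norm at most $C_0/(1-\rho)$. By Lemma 1, $\|s\|_n$ is therefore bounded on these pairs, uniformly in $n$ and $\theta$.

Replace $\theta$ by $\theta'$ and keep $s_1,\dots,s_n$. By Assumptions 1 and 2, both $x_t$ and its readout move by at most $C_2(1+\|s_{t-T}\|)\|\theta-\theta'\|$. Hence $\sqrt{L_n}$ moves by at most $C_3\|\theta-\theta'\|$, where $C_2,C_3$ do not depend on $n$. Apply the single-network bound at each point of a finite net of $\Theta$, and let the mesh tend to zero. ∎

### A.3 The Guarantee at Finite Penalty

*Proof of Theorem 2.* We apply Theorem 1 to the targets $m_t+2\xi_t$, a form of the offset argument of Liang et al. (2015). Uniformly over $(\theta,S)$,
$$V-4\langle\xi,d\rangle_n+4\|\xi\|_n^2\ge4(1-\kappa)-o(1).$$
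Since $\|\xi\|_n^2\to1$, equation (3) for the original targets gives
$$2(L_n-1)=V+\big(V-4\langle\xi,d\rangle_n\big)+o(1)\ge V-4\kappa-o(1).$$
Lemma 1 now gives the stated inequality. The network $\theta^*$ with its free-running states has objective $\|\xi\|_n^2$, so minimizers have $L_n\le1+o(1)$. ∎

### A.4 The Example with One Trained Weight

In this subsection, $\int$ denotes the average over $\omega\in[0,2\pi]$. Let $N$ be the largest odd integer not exceeding $\min\{k,\lambda\}$, so that $N\ge\min\{k,\lambda\}/3$. Put $b=K/\mu$. For $l\in\{1,N\}$, define $\epsilon_l=(1-q^l)/(1+q^l)$ and the scaled Poisson kernel
$$u_l(\omega)=b\sum_{j\in l\mathbb Z}q^{|j|}e^{ij\omega}=\frac{b\epsilon_l}{\epsilon_l^2\cos^2(l\omega/2)+\sin^2(l\omega/2)}.$$
Set $u=(u_1+u_N)/2$ and $\psi(z)=z/(1+z)^2$. Note that $u(0)\ge u_1(0)/2=H^2/\lambda$.

**Lemma 6.** *If $\lambda\ge1$, then $I:=\int\psi(u)\gtrsim\kappa_{\rm lin}$.*

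*Proof.* We have $b\epsilon_1=q^2/(\mu(1+q)^2)\le1/(2\lambda)$. We first show that $I\ge\frac2{27}\int\psi(u_N)$. This is immediate if $N=1$. If $N\ge3$, then on $[\pi/2,3\pi/2]$ we have $u_1\le2b\epsilon_1\le1$, and so $\psi(u)\ge\frac29\psi(u_N)$. This interval contains $(N-1)/2\ge N/3$ full periods of $u_N$, which proves the claim.

The average of $1/(A\cos^2+B\sin^2)$ over a period is $1/\sqrt{AB}$. Therefore
$$D:=\int\frac{u_N}{1+u_N}=\frac b{\sqrt{(1+b/\epsilon_N)(1+b\epsilon_N)}},$$
and
$$\int\psi(u_N)=b\frac{\partial D}{\partial b}=\frac D2\Big(\frac1{1+b/\epsilon_N}+\frac1{1+b\epsilon_N}\Big).$$
Since $\epsilon_N=\tanh(N\operatorname{artanh}\epsilon_1)$, we have
$$\tfrac34\min\{1,N\epsilon_1\}\le\epsilon_N\le N\epsilon_1.$$
In particular $b\epsilon_N\le1/2$, and hence $I\gtrsim D\gtrsim\min\{b,\sqrt{b\epsilon_N}\}$.

If $q<1/2$, then $\epsilon_N\ge1/3$, so $I\gtrsim\min\{b,1\}$. If $q\ge1/2$, then $Nb\epsilon_1\ge N/(9\mu)$, so $I\gtrsim\min\{b,\sqrt b,\sqrt{N/\mu}\}$. Both bounds are $\gtrsim\kappa_{\rm lin}$. ∎

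*Proof of Theorem 3.* Let $\Pi$ be the cyclic shift on $\mathbb R^N$, and let $e=(1,\dots,1)/\sqrt N$. Since $N$ is odd, $\Pi$ acts on $e^\perp$ by plane rotations. Dividing their angles by $T$ gives an orthogonal matrix $U$ that fixes $e$ and has $T$th power $\Pi$. Put $\alpha=\sqrt{(1+1/N)/2}$ and
$$f(s)=\rho Us+(1-\rho)\frac{2m}\alpha e,\qquad\beta=\alpha e+\frac{e_1-e/\sqrt N}{\sqrt2}.$$
The cell sends the other $k-N$ coordinates to zero. Direct calculation gives
$$\beta^\top\Pi^j\beta=\tfrac12+\tfrac12\mathbf 1\{N\mid j\},$$
so $\|\beta\|=1$. The feature $\phi_t=\beta^\top\bar s_t$ tends to $2m$ geometrically, and $y=\phi/2+\xi$.

*Eliminating the states.* The map $S\mapsto r$ is an affine bijection that does not depend on $\theta$. Let $(Gr)_t=\sum_{j\ge1}q^j\beta^\top\Pi^jr_{t-jT}$. Then
$$L_n=\|\theta(\phi+Gr)-y\|_n^2+\mu\|r\|_n^2,$$
which is strictly convex in $r$. So stationary points of $L_n$ correspond bijectively to stationary points on $[0,1]$ of
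$$J_n(\theta)=\min_rL_n=\big\langle v_\theta,(\mathrm{Id}+\theta^2\Gamma_n)^{-1}v_\theta\big\rangle_n,$$
where $\Gamma_n=GG^\top/\mu$ and $v_\theta=(\theta-\frac12)\phi-\xi$.

*Passing to the limit.* Entries of $\Gamma_n$ between different chains vanish, and for $j\ge0$,
$$(\Gamma_n)_{t,t+jT}=b\,q^j\,\beta^\top\Pi^j\beta\,\big(1-q^{2\lfloor(t-1)/T\rfloor}\big).$$
Thus $\Gamma_n$ differs from the Toeplitz matrix with symbol $u(T\omega)$ by entries whose absolute sum is bounded in $n$. Its spectrum lies in $[0,H^2/\mu]$, and $\|\Gamma_n\mathbf 1-u(0)\mathbf 1\|_n\to0$. It follows that, for every continuous $\varphi$, almost surely,
$$\langle\mathbf 1,\varphi(\Gamma_n)\mathbf 1\rangle_n\to\varphi(u(0)),\qquad\langle\xi,\varphi(\Gamma_n)\mathbf 1\rangle_n\to0,\qquad\langle\xi,\varphi(\Gamma_n)\xi\rangle_n\to\int\varphi(u).$$
Here the mean of the last expression converges by Szegő's theorem. Both random expressions have fourth central moment $O(n^{-2})$, so Borel–Cantelli applies.

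These functionals of $\varphi$ are almost surely uniformly bounded for the supremum norm. The convergence is therefore uniform over compact sets of $\varphi$. Differentiating the formula for $J_n$, we find that $J_n'\to J'$ uniformly on $[0,1]$, where
$$J(\theta)=\frac{m^2(2\theta-1)^2}{1+\theta^2u(0)}+\int\frac1{1+\theta^2u}.$$

*The sign of the derivative.* Dropping a nonpositive term and using $\theta\le1$,
$$\tfrac12J'(\theta)\le\frac{2m^2(2\theta-1)}{1+\theta^2u(0)}-\theta I.$$
This is negative for $\theta<1/2$. By Lemma 6, a small enough $c$ ensures $4m^2\le I(1+u(0)/4)$. The right side is then at most $-I/2$ for $\theta\ge1/2$. Hence $J_n'<0$ on all of $[0,1]$ for large $n$, and $\theta=1$ is the only stationary point. ∎

### A.5 The Worst-Case Excess Risk

Say that a network *absorbs* $\kappa'$ if, for some periodic input and the targets $y=\xi$, there are states with long-run expected cost at most $1-\kappa'$ per step in (1). We require these states to be square-integrable functions of a bounded window of noise variables, given by a rule that is periodic in time.

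**Lemma 7.** *Suppose a network of width $k$ satisfies Assumptions 1 and 2 and absorbs $\kappa'>0$. Suppose also that $g(\alpha e)=\alpha$ for some unit vector $e$ and all $\alpha\ge0$. Then $\mathcal R_k^{\rm Lip}\ge(1+H^2/\mu)\kappa'$. If $g$ is linear, the same bound holds for $\mathcal R_k^{\rm lin}$.*

*Proof.* Fix $\delta\in(0,1/2)$, and define $a>0$ by
$$\delta a^2=(1-2\delta)(1+H^2/\mu)\kappa'.$$
Add an input symbol $\star$ with $f(s,\star)=\rho s+(1-\rho)ae$. Let $P$ be a large multiple of the period, and replace the first $\lfloor\delta P\rfloor$ of every $P$ inputs by $\star$. Take $\Theta=\{0,1\}$, $g_\theta=\theta g$ and $\theta^*=0$. Then $y=\xi$ and $\min_SL_n(0,S)\to1$.

For $\theta=1$, use the absorbing states at ordinary times. At $\star$ times, use
$$s_t=\Big(a+\frac\zeta{1-q}\Big)e,\qquad\zeta=-\frac{aH}{H^2+\mu}.$$
Inside a run of $\star$, this gives $x_t=(a+H\zeta)e$ and $r_t=\zeta e$, with $a+H\zeta>0$. The expected cost there is $1+a^2/(1+H^2/\mu)$ per step.

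At most $2T$ terms in each period straddle a switch, and their expected costs are bounded independently of $P$. The terms of (1) are finitely dependent and, after a transient, periodic in law. By the strong law, their average converges almost surely to a limit of at most
$$1+\frac{\delta a^2}{1+H^2/\mu}-(1-\delta)\kappa'+O(1/P)=1-\delta\kappa'+O(1/P).$$
For large $P$ this is below $1$, so eventually every minimizer has $\theta=1$.

The free-running state approaches $ae$ geometrically during each run of $\star$. Hence $\liminf_n\mathcal E_n(1)\ge\delta a^2-O(1/P)$. Let $P\to\infty$ and then $\delta\to0$. ∎

**Lemma 8.** *Let $H\ge1$, $\lambda\ge1$ and $k\ge2$. Some network of width $k$ satisfies the hypotheses of Lemma 7 with $\kappa'\gtrsim\kappa_{\rm Lip}$.*

*Proof.* Put
$$h=\min\{H,\sqrt\lambda\},\qquad l=\min\{k-1,\lfloor h\rfloor\},\qquad p=\lfloor h/l\rfloor,\qquad B=lp.$$
Then $h/2\le B\le h$, $l\ge\min\{k,h\}/2$ and $\kappa_{\rm Lip}=h\min\{k,h\}/\lambda$.

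By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^l$ has at least $2^l$ points. Label $2^l$ of them as $v_\chi$, for $\chi\in\{\pm1\}^l$.

*The network.* Use states $(s,\zeta)\in\mathbb R^l\times\mathbb R$, padded to width $k$ with unused coordinates, and the cell $f((s,\zeta),o)=(\rho s,o)$. For a number $\gamma\in(0,1]$, prescribe
$$g(s,0)=0,\qquad g(\gamma v_\chi,i)=\gamma\chi_i/4\quad(1\le i\le l),\qquad g(0,-\alpha)=\alpha\quad(\alpha\ge0).$$
These values are 1-Lipschitz, since distinct points $\gamma v_\chi$ are at least $\gamma/2$ apart and distinct integer levels are at least $1$ apart. Extend $g$ by McShane's theorem. The last prescription supplies the vector $e$.

*The states.* Along each chain, let the input repeat a block of $2B$ symbols: first $B$ zeros, then $p$ copies of each of $1,\dots,l$. Within a block, let $\chi_i$ be the sign of the sum of the $p$ targets with input $i$.

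Let $\tilde x_t\in\mathbb R^l$ move at constant speed from the previous codeword to $\gamma v_\chi$ during the zeros, and stay there for the rest of the block. Choose the state variable at time $t$ to be $(\tilde x_{t+T}/q,o_t)$. Then $x_t=(\tilde x_t,o_t)$ for $t>T$. Since $1/q=1+1/H$,
$$\|r_t\|\le\frac{2\gamma}B+\frac\gamma H\le\frac{5\gamma}h.$$

*The cost.* The absolute value of a sum of $p$ targets has mean $\sqrt{2p/\pi}$. The expected cost per step is therefore at most
$$1-\frac\gamma4\sqrt{\frac2{\pi p}}+\frac{\gamma^2}{16}+\frac{25\mu\gamma^2}{h^2}\ \le\ 1-\frac\gamma{6\sqrt p}+\frac{13\lambda\gamma^2}{h^2}.$$
Take $\gamma=h^2/(156\lambda\sqrt p)\le1$. The network then absorbs
$$\frac{h^2}{1872\,\lambda p}\ge\frac{hl}{1872\,\lambda}\gtrsim\kappa_{\rm Lip}.\qquad∎$$

*Proof of Theorem 4.* Theorem 2 gives all the upper bounds, and Theorem 3 gives the lower bound on $\mathcal R_k^{\rm lin}$.

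When $H\ge1$ and $k\ge2$, Lemmas 7 and 8 give the lower bound on $\mathcal R_k^{\rm Lip}$. If $H<1$ or $k=1$, then $\kappa_{\rm Lip}\le3\kappa_{\rm lin}$, because $\min\{H,H^2\}\le3K$ and $\lambda\ge1$. In those cases $\mathcal R_k^{\rm Lip}\ge\mathcal R_k^{\rm lin}$ suffices.

Finally, the delay line of Section 3 has a linear readout of norm one and absorbs $K_J/(K_J+\mu)$ by (2). Applying Lemma 7 and letting $J\to\infty$ gives $\sup_k\mathcal R_k^{\rm lin}\ge\Phi$. ∎

*Proof of Corollary 1.* For $H\ge1$ we have $K\asymp H$ and $1\le\lambda_0\le H^2$. For $1\le\lambda\le H^2$, Theorem 4 reads
$$\mathcal R_k^{\rm lin}\asymp\min\Big\{\frac{H^2}\lambda,\Big(\frac{H^{3/2}}\lambda\Big)^2,\Big(\frac{H^{4/3}k^{1/3}}\lambda\Big)^{3/2}\Big\},$$
$$\mathcal R_k^{\rm Lip}\asymp\min\Big\{\frac{H^2}\lambda,\Big(\frac{H^2}\lambda\Big)^2,\Big(\frac{H^{3/2}k^{1/2}}\lambda\Big)^2,\Big(\frac{H^{4/3}k^{2/3}}\lambda\Big)^{3/2}\Big\}.$$
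In each line the smallest numerator is $\lambda_0$. For the second line, this uses $H^{3/2}k^{1/2}=(H^2)^{1/4}(H^{4/3}k^{2/3})^{3/4}$. The claim for $\lambda\le\lambda_0$ follows.

At $\lambda=\lambda_0$, a term other than the first equals one. That term comes from an entry of $\kappa_{\rm lin}$ or $\kappa_{\rm Lip}$ that decays at least as fast as $\lambda^{-1/2}$. Since $1+H^2/\lambda$ is decreasing, Theorem 4 gives the claim for $\lambda\ge\lambda_0$. ∎
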